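# Rational Locking of the Optimal Sampling Rate for AoI Violation Probability in FCFS Systems with Geometric Service and Integer Age Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic source sends status updates through first-come-first-serve (FCFS) queues. Its rate is chosen to minimize the long-run fraction of time that the Age of Information (AoI) exceeds a limit $d$. We ask how the exact optimal rate responds to link quality.

For one hop, we prove that the violation probability is convex in the rate for every log-concave service density, and for every log-concave integer service distribution when $d$ is an integer. For geometric service and integer $d\ge2$, it has a corner at every rational rate. The optimal rate is then a devil's staircase in the success probability: it is continuous, equals each rational in $(0,1)$ on an interval, and is locally constant outside a set of Hausdorff dimension zero.

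Convexity can fail on two hops, but locking persists. For $N$ geometric links with error probabilities in fixed proportions and integer $d>N$, the optimal rate is unique, rational and locally constant outside a parameter set of dimension zero.

## I. Introduction

In a wireless control loop, a sensor samples a plant periodically and sends the samples over links that retransmit until they succeed. Slow sampling leaves the receiver with old information, and fast sampling fills the queues. The AoI violation probability, the fraction of time that the receiver's information is older than $d$, accounts for both effects.

Champati, Al-Zubaidy and Gross [1] posed the problem of minimizing this probability over the sampling rate $R$, and obtained heuristic rates from upper bounds. They observed that the simulated probability looks convex in $R$. They also noted that, for geometric service, a floor function makes one of their bounds discontinuous.

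The second observation raises a question: *does the integer nature of retransmissions shape the true optimum, and how does that optimum move as the channel improves?* One might expect it to drift smoothly. We show that, for integer age limits, it almost never moves.

The main contributions are as follows.

- For one hop, the exact violation probability is convex in $R$ for log-concave service densities. The same holds for log-concave integer service times if $d$ is an integer (Theorem 1).
- For one geometric link and integer $d\ge2$, the optimal rate is continuous in the success probability $p$, and every rational in $(0,1)$ is optimal on an interval of $p$. It is nondecreasing on $p\ge1/2$ when $d\ge5$ (Theorem 2).
- For $N$ geometric links with error probabilities in fixed proportions and integer $d>N$, the optimal rate is rational and locally constant outside a set of dimension zero (Theorem 3). This holds even where convexity fails (Proposition 1).
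- The plateaus can be wide. On one link with $d=5$, the optimal rate is exactly $1/2$ for all packet error probabilities from 4% to 25%.

Section II discusses related work and Section III states the problem. Section IV analyzes the derivative of the objective. Sections V and VI treat one hop and several hops. Section VII computes a plateau, and Section VIII concludes.

## II. Related Work

Optimizing the sampling rate for average age goes back to [2]. The authors in [3] expressed the stationary AoI distribution of an FCFS queue through its delay distribution. The authors in [4] showed convexity of average age costs in the arrival probability of the Geo/Geo/1 queue. For tail metrics, bounds and decay exponents are studied in [1], [5], [6], and [7] reviews recent work. The closest convexity result is in [1], which shows that a Chernoff bound is convex in $1/R$. The usual sample-path convexity argument does not apply to the exact violation probability, which is a difference of convex terms.

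Rational locking is known in other settings, including one-dimensional lattice gases [8] and ergodic optimization, where an exceptional set of dimension zero appears in [9]. In queueing, regular admission sequences are optimal for convex costs [10], and fractal behavior of optimal routing fractions was observed numerically in [11]. These works suggested looking for locking here. To our knowledge, neither the convexity theorem nor the locking results below were known for the AoI violation probability.

Our proofs use two standard tools: sample-path differentiation [12] and preservation of monotone ratios by log-concave kernels [13].

## III. System Model and Problem Statement

We use the model of [1]. Packet $n\ge0$ is generated at time $nT$, where $T=1/R$ is real. It crosses $N$ initially empty FCFS queues with infinite buffers. The service times $X_k^n$ are positive and independent. At link $k$ they are identically distributed, with mean $1/\mu_k$ and a moment generating function $M_k$ that is finite near zero. Let $\mu=\min_k\mu_k$.

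The age $\Delta(t)$ is the time since the newest delivered packet was generated. Since $\mathbb P\{\Delta(t)>d\}$ oscillates with the sampling phase, we take its time average, which is the stationary probability of [3]:
$$V(R)=\lim_{H\to\infty}\frac1H\int_0^H\mathbb P\{\Delta(t)>d\}\,dt .$$
Problem $\mathcal P$ is to minimize $V(R)$ over $0<R<\mu$.

In the *lattice case*, $d$ and all service times are integers. Link $k$ is *geometric* if $\mathbb P\{X_k^n=x\}=p_k(1-p_k)^{x-1}$ for $x\ge1$, so that $\mu_k=p_k$.

A mass function $f$ on the integers is *log-concave* if its support is an interval and $f(x)^2\ge f(x-1)f(x+1)$. For integers $a,b,i$ this gives
$$f(a)f(b)\le f(a+i)f(b-i),\qquad 0\le i\le b-a. \tag{1}$$

We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$. A prime on $V$ always denotes differentiation in $R$.

## IV. AoI Violation Probability Analysis

The results of this section hold for any $N$. Number the packets backward from a tagged packet $0$, and define
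$$L_v=\max_{v=i_0\ge i_1\ge\dots\ge i_N=0}\ \sum_{k=1}^N\sum_{i=i_k}^{i_{k-1}}X_k^i,\qquad S=\max_{v\ge0}\,(L_v-vT).$$
Let $S_n$ be the same maximum over $v\le n$. Iterating the FCFS departure recursion shows that the delay of packet $n$ has the law of $S_n$.

The maximum defining $L_v$ is over at most $(v+1)^{N-1}$ paths, each with $v+N$ terms. Given $T_0>1/\mu$, choose $s>0$ with $\max_kM_k(s)<e^{sT_0}$. The union and Chernoff bounds give
$$\mathbb P\{L_v\ge vT_0\}\le C\gamma^v\quad\text{for some }\gamma<1. \tag{2}$$
Thus $\bar K=\max\{v:L_v\ge vT_0\}$ has finite mean. For $T\ge T_0$, only indices $v\le\bar K$ can attain $S$. Let $K$ and $K^*$ be the smallest and largest such indices.

**Lemma 1.** *Let $Y(T)=\min\{T,(d-S)^+\}$ and $J(T)=\mathbb E[Y(T)]$. Then*
$$V(R)=1-RJ(T),\qquad V'(R\pm)=TJ'(T\mp)-J(T). \tag{3}$$
*The jump $c(T)=J'(T-)-J'(T+)$ satisfies*
$$c(T)\ge\mathbb E[K^*-K;\,d-T\le S<d]-\mathbb E[K;S=d]+\mathbb E[(K-1)^+;S=d-T]. \tag{4}$$
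*In the lattice case,*
$$J'(T_1+)-J'(T_2+)=\sum_{T\in\mathbb Q\cap(T_1,T_2]}c(T), \tag{5}$$
*and $V$ is differentiable at each irrational $R$, with*
$$V'(R)=\mathbb E[L_K-d;\ d-T<S<d]. \tag{6}$$

*Proof.* For $t\in((n-1)T+d,\,nT+d]$, the age is at most $d$ exactly when packet $n$ has been delivered. This is the tagged-packet argument of [1]. The time without violation in this interval therefore has the law of $\min\{T,(d-S_n)^+\}$. Averaging over $n$ gives $V=1-RJ$.

For each realization, $S$ is convex and piecewise linear in $T$, with right slope $-K$ and left slope $-K^*$. Hence
$$\begin{aligned}Y'(T+)&=K\,\mathbf 1_{\{d-T<S\le d\}}+\min(K,1)\mathbf 1_{\{S=d-T\}}+\mathbf 1_{\{S<d-T\}},\\ Y'(T-)&=K^*\mathbf 1_{\{d-T<S<d\}}+\max(K^*,1)\mathbf 1_{\{S=d-T\}}+\mathbf 1_{\{S<d-T\}}.\end{aligned} \tag{7}$$
These slopes are bounded by $\bar K+1$, so we may differentiate under the expectation. This gives (3). It also gives (4), because $\max(K^*,1)-\min(K,1)\ge K^*-K+(K-1)^+$.

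Since $Y=T-(S+T-d)^++(S-d)^+$ is a difference of convex functions, its slope has total variation at most $4(\bar K+1)$ on $(T_0,\infty)$. In the lattice case all its breakpoints are rational, and Fubini's theorem gives (5).

At irrational $T$, the event $S=d$ forces $K=0$, and $S=d-T$ forces $K=1$. So $TY'-Y$ vanishes unless $d-T<S<d$, where it equals $KT+S-d=L_K-d$. ∎

***Remark 1:*** The event in (6) describes a delivery that ends a violation. For one hop, $L_K$ is the time for which the server has been continuously busy at that delivery. The rate should be lowered when this time averages more than $d$ over such deliveries.

The next lemma controls the two ends of the rate region.

**Lemma 2.** *We have $1-V(R)\le dR$. For any set $\mathcal K$ of links with nonconstant service times,*
$$1-V(R)\le\prod_{k\in\mathcal K}C_k\,(T-1/\mu_k).$$
*The constants $C_k$ do not depend on $T$, and for geometric links they are locally bounded in $p_k\in(0,1)$.*

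*Proof.* The first bound follows from $Y\le d$. Let $W_k=\max_{v\ge0}\sum_{i=1}^v(X_k^i-T)$, the stationary waiting time of link $k$ in isolation. The $W_k$ are independent and $S\ge W_k$. Therefore $1-V\le\mathbb P\{S\le d\}\le\prod_{k\in\mathcal K}\mathbb P\{W_k\le d\}$.

Choose $\delta>0$ with $\alpha=\mathbb P\{X_k^0\le1/\mu_k-\delta\}>0$, and put $\ell=\lceil d/\delta\rceil+1$. Suppose a packet waits at most $d$ in the isolated queue, and the $\ell$ services starting with its own each take at most $1/\mu_k-\delta$. Then the server idles for at least $\delta$ during the next $\ell$ periods. The mean idle time in $\ell$ periods is $\ell(T-1/\mu_k)$, so $C_k=\ell/(\delta\alpha^\ell)$ works. For a geometric link, take $\delta=1/p_k-1$ and $\alpha=p_k$. ∎

To vary the channel quality, consider geometric links with
$$p_k=1-c_kq,\quad 0<q<1,\qquad d\in\mathbb Z,\quad d>N. \tag{8}$$
Here the $c_k\in(0,1]$ are fixed and $\max_kc_k=1$, so $\mu=1-q$. We write $V(R,q)$ for the objective. Remove the rates whose period is a rational with denominator at most $n$, and call the remaining open intervals *$n$-cells*. A compact interval of positive rates meets $O(n^2)$ of them.

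**Lemma 3.** *Assume (8), and define $V_n$ by using $S_n$ in place of $S$. Then $V_n'(R\pm,q)$ is a polynomial in $q$, and it is the same polynomial throughout each $n$-cell. Around any $(R_0,q_0)$ with $0<R_0<1-q_0$, there are an interval $I$ and a complex disc $\Omega$ such that $V'(R\pm,\cdot)$ extends analytically to $\Omega$ and, for some $\gamma<1$,*
$$|V'(R\pm,q)-V_n'(R\pm,q)|\le C\gamma^n\quad\text{on }I\times\Omega. \tag{9}$$

*Proof.* See Appendix A. ∎

In particular, the derivatives at $(\tilde R,\tilde q)$ tend to $V'(R+,q)$ as $\tilde R\downarrow R$ and $\tilde q\to q$. The same holds from the left.

**Lemma 4.** *Assume (8). For each compact interval $I\subset(0,1)$ and all sufficiently small $q$, we have $V'(R\pm,q)<0$ on $I$.*

*Proof.* See Appendix B. ∎

## V. Single-Hop Scenario

Let $N=1$ and drop the link index. Put $Z_v=\sum_{i=1}^v(X^i-T)$ and $W=\max_{v\ge0}Z_v$, so that $S=X^0+W$. Let $\pi=\mathbb P\{W=0\}$, which is positive because the walk has negative drift.

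### A. Convexity

The difficulty is the negative term in (4). We show that all three terms can be written with one kernel, and then compare them.

Suppose the service time has a log-concave mass function $f$, extended by zero off the integers. For real $y\ge0$ and $v\ge1$, define
$$U(y)=\mathbb P\{Z_i<y\text{ for all }i\ge1\},\qquad w_v(y)=\mathbb P\{Z_i<y\text{ for }1\le i<v,\ Z_v=y\}.$$
Note that $U(y)\ge U(0)\ge\pi\,\mathbb P\{X^1<T\}>0$. Conditioning on the first step gives
$$U(y)=\sum_{a>0}f(y+T-a)U(a),\qquad w_{v+1}(y)=\sum_{a>0}f(y+T-a)w_v(a), \tag{10}$$
where $a$ ranges over $y+T+\mathbb Z$. Also $w_1(y)=f(y+T)$. Set
$$g(y)=\pi\sum_{v\ge1}v\,w_v(y),\qquad h(y)=\frac{g(y)}{U(y)} .$$
The series converges by (2).

**Lemma 5.** *We have $h(0)\ge h(1)\ge h(2)\ge\cdots$. For geometric service and rational $T$, $h(0)>h(1)$.*

*Proof.* Let $h_v=w_v/U$. We show by induction on $v$ that $h_v(y+1)\le h_v(y)$ for all real $y\ge0$. Write $x=y+T$.

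For $v=1$, both sides vanish unless $x$ is an integer. If it is, (1) gives $f(x+1)f(x-a)\le f(x)f(x+1-a)$. Multiplying by $U(a)$ and summing over $a>0$ gives $w_1(y+1)U(y)\le w_1(y)U(y+1)$.

For the inductive step, (10) gives
$$\begin{aligned}&w_{v+1}(y)U(y+1)-w_{v+1}(y+1)U(y)\\&\quad=\sum_{0<a<b}U(a)U(b)\,[h_v(a)-h_v(b)]\,[f(x-a)f(x+1-b)-f(x+1-a)f(x-b)],\end{aligned}$$
with $a,b\in x+\mathbb Z$. The first bracket is nonnegative by induction, and the second by (1).

For geometric service we have $T>1$, and the inequality is strict whenever $y+vT\in\mathbb Z$. In the base case, the term $a=x$ is strict because $f(0)=0$. In the inductive step, the term $(a,b)=(x-1,x)$ is positive. Taking $y=0$ and $v$ equal to the denominator of $T$ proves the last claim. ∎

**Lemma 6.** *For log-concave $f$ and integer $d$,*
$$c(T)\ge[h(0)-h(1)]\ \mathbb P\{d-T\le S<d\}\ge0 .$$

*Proof.* Given $X^0$, $K$ and the first $K$ steps, the walk $Z_{K+i}-Z_K$ is a copy of $Z$ conditioned to stay nonpositive. Its last zero is at $K^*-K$, which is therefore independent of $S$. The conditioned walk never returns to zero with probability $U(0)/\pi$. It first returns at time $v$ with probability $w_v(0)$, and then starts afresh. Thus $\lambda=\mathbb E[K^*-K]$ satisfies
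$$\lambda=\sum_vv\,w_v(0)+(1-U(0)/\pi)\lambda,$$
which gives $\lambda=h(0)$.

For $y>0$ we have $U(y)=\mathbb P\{W<y\}$ and $\pi w_v(y)=\mathbb P\{K=v,W=y\}$. Conditioning on $X^0$ and using (10),
$$\begin{aligned}\mathbb P\{S<d\}&=\sum_{y\ge1}U(y)f(d-y),& \mathbb P\{S<d-T\}&=\sum_{y\ge1}U(y)\sum_{z<d-T}f(z)f(d-y-z),\\ \mathbb E[K;S=d]&=\sum_{y\ge1}g(y)f(d-y),& \mathbb E[(K-1)^+;S=d-T]&=\sum_{y\ge1}g(y)\sum_{z<d-T}f(z)f(d-y-z).\end{aligned}$$
Define the kernel
$$\kappa(y)=f(d-y)-\sum_{z<d-T}f(z)f(d-y-z).$$
The first row gives $\sum_{y\ge1}U(y)\kappa(y)=\mathbb P\{d-T\le S<d\}$. With the second row, (4) becomes
$$c(T)\ge\sum_{y\ge1}[h(0)-h(y)]\,U(y)\kappa(y). \tag{11}$$

If $\kappa$ is never positive, then $\sum U\kappa\ge0$ forces $\kappa=0$, and the claim follows. Otherwise, let $y_0\ge1$ be the first index with $\kappa(y_0)>0$, so that $f(d-y_0)>0$. For $y>y_0$, (1) gives
$$f(d-y-z)f(d-y_0)\le f(d-y)f(d-y_0-z).$$
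Summing against $f(z)$ over $z<d-T$ shows that $f(d-y_0)\kappa(y)\ge f(d-y)\kappa(y_0)\ge0$.

So $\kappa$ is nonpositive before $y_0$ and nonnegative from $y_0$ on. By Lemma 5, $[h(y_0)-h(y)]\kappa(y)\ge0$ for every $y\ge1$. The right side of (11) is therefore at least $[h(0)-h(y_0)]\sum U\kappa$. Since $h(y_0)\le h(1)$, the lemma follows. ∎

**Theorem 1.** *For one hop, $V$ is convex in $R$ on $(0,\mu)$ in each of the following cases:*

1. *the service time has a log-concave mass function on the positive integers, and $d$ is an integer;*
2. *the service time has a log-concave density, and $d>0$ is arbitrary.*

*Proof.* In case 1, $J$ is locally Lipschitz, and its right derivative is nonincreasing by (5) and Lemma 6. So $J$ is concave, and so is its perspective $RJ(1/R)=1-V(R)$.

In case 2, round every service time up to a multiple of $\delta=d/n$. The rounded mass function samples the convolution of the density with the indicator of an interval. Convolutions of log-concave functions are log-concave [14], so case 1 applies with time unit $\delta$ for $T>1/\mu+\delta$. The rounded delay lies between $S$ and $\delta+\max_v(L_v-v(T-\delta))$, so it converges to $S$ as $n\to\infty$. Hence $J$ is a pointwise limit of concave functions. ∎

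***Remark 2:*** The theorem covers exponential and Erlang service, and geometric service with integer $d$. The integer restriction cannot be dropped. Take geometric service, an irrational $d\in(1,2)$, and $T=n-d$ for a large integer $n$. Then $K=K^*$, and $S=d-T$ is impossible. So (7) gives $c(T)=-\mathbb E[K;S=d]<0$.

### B. The Staircase

**Theorem 2.** *Consider one geometric link with success probability $p$ and an integer $d\ge2$.*

1. *$V$ is strictly convex on $(0,p)$, with $V'(r-)<V'(r+)$ at every rational $r$.*
2. *Problem $\mathcal P$ has a unique solution $R^*(p)$, which is a continuous map of $(0,1)$ onto $(0,1)$.*
3. *Each rational in $(0,1)$ equals $R^*(p)$ on an interval of positive length.*
4. *If $d\ge5$, then $R^*$ is nondecreasing on $[1/2,1)$.*

*Proof.* Write $q=1-p$.

1) We have $\mathbb P\{d-T\le S<d\}\ge\pi f(d-1)>0$. By Lemmas 5 and 6, $c(T)>0$ at every rational $T$. By (3), the convex function $V$ has a corner at every rational, so it is linear on no interval.

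2) By Lemma 2, $V\to1$ at both ends of $(0,p)$, so the minimizer exists and is unique. For irrational $R_1<R^*(p)<R_2<p$ we have $V'(R_1)<0<V'(R_2)$. By Lemma 3 these signs persist under small changes of $p$, which proves continuity. Finally, $R^*(p)<p$, and $R^*(p)\to1$ as $p\to1$ by Lemma 4.

3) Fix a rational $r$. The sum $V'(r-)+V'(r+)$ is continuous in $p\in(r,1)$. It is positive for $p$ near $r$, since then $R^*(p)<r$. It is negative for $p$ near $1$. At a zero of this sum, part 1 gives $V'(r-)<0<V'(r+)$, and these inequalities persist for nearby $p$.

4) Fix an irrational $R$. It suffices to show that, on $p\ge1/2$, the inequality $V'(R)<0$ persists as $p$ increases.

The probability $\mathbb P\{K=v,L_v=n\}$ equals $\pi p^{v+1}q^{n-v-1}$ times a count of service sequences that does not depend on $p$. Grouping (6) by the value of $L_K-d$ gives $V'(R)=\pi pq^{d-2}(\rho-\nu)$, where
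$$\rho=\sum_{i\ge1}i\,a_i\,p^{v_i}q^{i+1-v_i},\qquad \nu=\sum_{1\le i<\min(T,d)}i\,q^{1-i}.$$
Here $v_i=\lceil iR\rceil$, and $a_i\ge0$ is the count for $(v,n)=(v_i,d+i)$. By (2), $\rho$ may be differentiated termwise. The logarithmic derivative in $p$ of its $i$th term is $(v_i/p-i-1)/q$. Note that $i>(v_i-1)T$.

If $T>2$, then $i+1\ge2v_i\ge v_i/p$. So $\rho$ is nonincreasing in $p$, while $\nu$ is nondecreasing.

If $T<2$, then $\nu=1$ and $p>1/2$. Since $T>1/p$, we have $v_i/p-i-1<q/p$ for all $i$. For $i=1$ this quantity equals $q/p-1$, and the term itself is $(d-1)pq$. Hence
$$q\,\frac{d\rho}{dp}\le\frac qp\,\rho-(d-1)pq .$$
The right side is negative whenever $\rho\le1$, because $(d-1)p^2>1$. So $\rho<1$ persists. ∎

Theorem 3 below shows that the plateaus fill all of $(0,1)$ except a set of dimension zero. If the constraint $R\ge1/d$ of [1] is imposed and feasible, convexity gives the optimum $\max\{R^*(p),1/d\}$.

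## VI. Extensions to Two-Hop and N-Hop Scenarios

We first show that Theorem 1 does not extend to two hops.

**Proposition 1.** *Suppose two links have nonconstant service times and the same rate $\mu=\min_k\mu_k$. Then $V$ is not convex on $(0,\mu)$ unless $V\equiv1$.*

*Proof.* Suppose $V$ is convex and $V(R_1)<1$. Then $1-V(R)\ge(1-V(R_1))(\mu-R)/(\mu-R_1)$ for $R>R_1$. This contradicts Lemma 2, which gives $1-V(R)=O((\mu-R)^2)$. ∎

This applies to the equal-rate exponential and Erlang tandems of [1]. The obstruction lies near $R=\mu$, beyond the range plotted there. Locking, however, does not need convexity.

**Theorem 3.** *Consider $N\ge1$ geometric links and an integer $d>N$, as in (8). There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero with the following property. For each $q_0\notin\mathcal E$, there is a rational $r$ that is the unique solution of $\mathcal P$ for all $q$ near $q_0$.*

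*Proof.* An irrational optimum needs a zero slope. By Lemma 3, locally there are only $O(n^2)$ slope functions up to an error of order $\gamma^n$. Appendix C turns this into a covering of the exceptional set. ∎

## VII. Application Example: The Plateau at Rate 1/2

**Corollary 1.** *For one geometric link with $p>1/2$, $q=1-p$ and integer $d\ge3$, we have $R^*(p)=1/2$ if and only if*
$$2+\frac qp-2p^{d-2}\ \le\ \frac{2q(d-1-p)}{p(p-q)}\ \le\ 1+\frac{2p^{d-2}}{q}. \tag{12}$$

*Proof.* Set $T=2$. Let $\tau$ be the first time that $Z$ is positive, and put $\varphi(z)=\mathbb E[z^\tau;\tau<\infty]$. By memorylessness, each new strict maximum of $Z$ exceeds the previous one by a geometric amount that is independent of its timing. Summing over the number of such maxima gives
$$\mathbb E[z^K;S=x]=\pi p\,(q+p\varphi(z))^{x-1}.$$
Splitting off the first step gives $\mathbb E[z^K;W=y]=z\,\mathbb E[z^K;S=y+2]$ for $y\ge1$. Summing over $y$ yields $\varphi=z(q+p\varphi)^2$, with $\varphi(1)=q^2/p^2$.

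Put $\xi=q/p$ and $\theta=q/(p-q)$. It follows that
$$\mathbb P\{S=x\}=(1-\xi)\xi^{x-1},\qquad\mathbb E[K\mid S=x]=(x-1)\theta,\qquad\mathbb P\{K=0\mid S=x\}=p^{x-1}.$$
Next, $U(0)=p\pi=1-\xi$, so $\mathbb P\{K^*=0\mid S=x\}=p^x$. By (10), $g(0)=\pi pq+p\,\mathbb E[K+1;W=1]$. Hence
$$\mathbb E[K^*-K]=h(0)=q+p\xi^2(2\theta+2)=\theta .$$

Substitute these values into (3) and (7). With $Q=2\theta(d-2+(d-1)\xi)$, which is the middle term of (12), we obtain
$$V'(\tfrac12-)=(1-\xi)\xi^{d-2}\,[Q-1-2p^{d-2}/q],\qquad V'(\tfrac12+)=(1-\xi)\xi^{d-3}\,[Q-2-\xi+2p^{d-2}].$$
By convexity, $1/2$ is optimal exactly when $V'(\tfrac12-)\le0\le V'(\tfrac12+)$. ∎

For $d=5$, the three terms of (12) are as follows.

| $p$ | Left | Middle | Right |
|---|---|---|---|
| 0.75 | 1.490 | 4.333 | 4.375 |
| 0.96 | 0.272 | 0.275 | 45.24 |

By part 4 of Theorem 2, $R^*(p)=1/2$ throughout $0.75\le p\le0.96$. For the link with $p=0.85$ studied in [1], condition (12) holds exactly for $3\le d\le10$.

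## VIII. Conclusion and Future Work

For one hop with log-concave service, with an integer age limit in the discrete case, minimizing the exact AoI violation probability is a convex problem. On one geometric link with integer $d\ge2$, its solution is a devil's staircase with a plateau at every rational. On $N$ geometric links with integer $d>N$, convexity can fail, but the solution is still rational and locally constant outside a set of dimension zero in each family (8). Within a plateau, a more accurate channel estimate does not change the optimal rate.

Two questions remain open here. We proved that the single-hop staircase is monotone only for $d\ge5$ and $p\ge1/2$. For $N\ge2$, we do not know whether the optimal rate is continuous or which rationals it takes.

## Appendix

### A. Proof of Lemma 3

Let $Y_n=\min\{T,(d-S_n)^+\}$ for $n\ge1$. A breakpoint of $Y_n$ solves $L_v-vT=L_u-uT$, $L_v-vT=d$ or $L_v-vT=d-T$, with $u,v\le n$. It is therefore a rational with denominator at most $n$. So $RY_n(1/R)$ is linear in $R$ on each $n$-cell, with slope at most $(n+1)T$ in absolute value.

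The one-sided slopes vanish unless $L_n\le d+nT$. This condition leaves finitely many values for the service times of packets $0,\dots,n$. Hence $V_n'(R\pm,q)$ is a polynomial in $q$ that does not change within a cell. For real $q$ it converges to $V'(R\pm,q)$ by dominated convergence.

Choose $q_2>q_0$ and a compact interval $I\subset(0,1-q_2)$ around $R_0$. By (2) and stochastic monotonicity, $\mathbb P\{L_n\ge nT\}\le C\gamma_0^n$ for all $R\in I$ and $q\le q_2$, with $\gamma_0<1$. Pick $\delta>0$ with $(1+\delta)^N\gamma_0<1$. Then pick $q_1\in(q_0,q_2)$ close to $q_0$, and a small disc $\Omega$ around $q_0$, so that
$$|(1-c_kq)(c_kq)^{x-1}|\le(1+\delta)(1-c_kq_1)(c_kq_1)^{x-1}$$
for all $q\in\Omega$, all $k$ and all $x\ge1$.

The slopes of $Y_n$ and $Y_{n-1}$ agree unless $L_n\ge nT$. Summing over the values of the $N(n+1)$ service times gives
$$|V_n'(R\pm,q)-V_{n-1}'(R\pm,q)|\le2(n+1)T\,(1+\delta)^{N(n+1)}\,C\gamma_0^n\quad\text{on }I\times\Omega .$$
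The polynomials therefore converge uniformly and geometrically. This gives analyticity and (9). ∎

### B. Proof of Lemma 4

Enlarge $I$ slightly, and choose $\varepsilon>0$ with $T\ge1+\varepsilon$ on $I$. Let $R$ be irrational. In (6), the outcomes with $K=0$ contribute negatively, and they include the event $S=d-1$. Therefore
$$V'(R)\le-\mathbb P\{S=d-1\}+\sum_{v\ge1}vT\,\mathbb P\{L_v>d+(v-1)T\}. \tag{13}$$

For $q\le1/2$ we have $\mathbb E[(2q)^{-(X_k^i-1)}]\le2$. The union and Markov inequalities give
$$\mathbb P\{L_v\ge v+N+j\}\le(v+1)^{N-1}2^{v+N}(2q)^j. \tag{14}$$
Since $L_v$ is an integer, the $v$th event in (13) is covered by $j=d-N+\lfloor(v-1)\varepsilon\rfloor$. So the sum in (13) is $O(q^{d-N})$. Similarly, (14) with $j=1+\lfloor v\varepsilon\rfloor$ gives $\mathbb P\{S>N\}=O(q)$.

If the preceding packet has the minimum delay $N$, the tagged packet never waits. Its own service times sum to $d-1$ with probability at least $p_1\cdots p_Nq^{d-1-N}$. Hence $\mathbb P\{S=d-1\}\ge(1-O(q))\,q^{d-1-N}$.

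For small $q$, it follows that $V'(R)\le-q^{d-1-N}/2$, uniformly over irrational $R\in I$. By Lemma 3, this bound passes to the one-sided derivatives at rational rates. ∎

### C. Proof of Theorem 3

Considering only rates in $(0,1-q)$, define three sets.

- $\mathcal E_1$ contains the $q$ for which $V'(R,q)=0$ at some irrational $R$.
- $\mathcal E_2$ contains the $q$ for which $V'(r-,q)$ or $V'(r+,q)$ vanishes at some rational $r$.
- $\mathcal E_3$ contains the $q$ for which $V(r,q)=V(\tilde r,q)$ for two distinct rationals.

Let $\mathcal E$ be their union. By Lemma 3, the functions $V'(R\pm,\cdot)$ and $V(r,\cdot)-V(\tilde r,\cdot)=\int_{\tilde r}^rV'(R,\cdot)\,dR$ are analytic on their intervals of stability. By Lemma 4, none vanishes identically. So $\mathcal E_2$ and $\mathcal E_3$ are countable.

*The set $\mathcal E_1$ has dimension zero.* For $m\ge0$, let $G=\partial_q^mV'$. Let $\mathcal Z_m$ be the set of pairs $(R,q)$ with $R$ irrational, $G(R,q)=0$ and $\partial_qG(R,q)\ne0$. Zeros of a nonzero analytic function have finite order. So $\mathcal E_1$ lies in the union of the projections of the $\mathcal Z_m$ onto the $q$-axis.

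Fix $(R_0,q_0)\in\mathcal Z_m$. By Cauchy's estimates, (9) also holds for $G$ and $\partial_qG$ on a smaller disc. Since $R_0$ is interior to an $n$-cell for every $n$, the function $\partial_qG$ is continuous at $(R_0,q_0)$. Thus $|\partial_qG|\ge\eta>0$ at all points with irrational $R$ in a rectangle around $(R_0,q_0)$.

Let $(R,q)$ and $(\tilde R,\tilde q)$ be points of $\mathcal Z_m$ in this rectangle, with $R$ and $\tilde R$ in the same $n$-cell. The mean value theorem and (9) give
$$\eta|q-\tilde q|\le|G(R,\tilde q)-G(R,q)|=|G(R,\tilde q)-G(\tilde R,\tilde q)|\le C'\gamma^n .$$
For every $n$, the projection of this part of $\mathcal Z_m$ is therefore covered by $O(n^2)$ intervals of length $O(\gamma^n)$. Since $n^2\gamma^{sn}\to0$ for every $s>0$, it has dimension zero. Countably many such rectangles cover each $\mathcal Z_m$, so $\mathcal E$ has dimension zero.

*The optimum is locked outside $\mathcal E$.* Let $q_0\notin\mathcal E$. For large $T$ we have $\mathbb P\{S=N\}>0$, so $V(\cdot,q_0)\not\equiv1$. By Lemma 2, a minimizer $r$ exists. It is rational because $q_0\notin\mathcal E_1$, and unique because $q_0\notin\mathcal E_3$. Since $q_0\notin\mathcal E_2$, we have $V'(r-,q_0)<0<V'(r+,q_0)$.

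By Lemma 3, there is a $\delta>0$ such that, for all $q$ near $q_0$, the function $V(\cdot,q)$ strictly decreases on $(r-\delta,r]$ and strictly increases on $[r,r+\delta)$. Outside $(r-\delta,r+\delta)$, the function $V(\cdot,q_0)$ exceeds $V(r,q_0)$ by a fixed positive margin.

A positive margin persists for $q$ near $q_0$. Near the ends of the rate region, this follows from Lemma 2. On the remaining compact set, it follows from the joint continuity of $V$, which is a locally uniform limit of the $V_n$ by (2). Hence $r$ remains the unique minimizer. ∎
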